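# A Counting Proof of Stability for Scheduled Messages over Degraded Broadcast Channels

Claude

*Autonomous unpublished manuscript*

*Abstract*—We give a short proof of the stability theorem of Sayee and Mukherji for scheduled messages on a discrete memoryless degraded broadcast channel. Arrivals are i.i.d. with finite second moments, and a codeword carries at most $\mathsf K$ messages. We show that (i) their outer bound holds for every scheduling policy, (ii) each arrival rate vector in its interior is stabilized by a state-independent policy, and (iii) for a fixed input distribution, the stable nat arrival rates fill the interior of the associated capacity box as the message alphabets or the schedules grow and Gallager's parameter $\rho$ tends to zero. The main step is a count showing that, under a state-independent policy, each queue stays within a constant of a reflected random walk. It replaces both Lyapunov functions and both drift criteria of the earlier proof.

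## I. INTRODUCTION

Telatar and Gallager [1] joined queueing to random coding by letting an error bound determine how long a message is served. Sayee and Mukherji added scheduling, for multi-access channels in [2], [3] and for degraded broadcast channels in [4]. The main result of [4] has three parts: an outer bound (Theorem 4.1 there), its attainment by state-independent policies (Theorem 5.2 and Corollary 5.1), and a capacity interpretation (Theorem 6.1). The argument is outlined in [4] and developed in the thesis [5]. It obtains stability from a quadratic Lyapunov function and a $c$-regularity criterion [6]. It obtains transience from an exponential Lyapunov function and a second criterion [7]. The capacity interpretation uses a comparison of error exponents at different receivers. We know of no other proof. The later theory of evacuation times [8] describes stability regions very generally, but attains them with a different, epoch-based policy.

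In the system of [4], messages for $J$ receivers arrive at random, and a schedule says how many for each receiver may share a codeword. This sharing couples the queues. A message for one receiver can start a codeword that is almost empty for the others, who must then wait for it to end.

Our contribution is to bound the effect of this coupling by a constant on every sample path. Whatever the other queues do, a schedule with codeword length $N$ can accept new messages at least once in every $N$ of its slots. Each queue therefore lies between a reflected random walk and that walk plus a constant (Lemma 5.1). The lower bound gives transience by the law of large numbers, and the upper bound gives positive recurrence with finite mean. No drift of the Markov chain is computed. The outer bound is also a count, and ordinary data processing replaces the comparison of exponents. We prove all three parts without assuming any result of [2]–[5].

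The tools are classical. Unrolling a queue recursion is due to Lindley [9] and Loynes [10], and watching a bulk-service queue at its loading instants goes back to Bailey [11]. Inequality (6) is a rate–latency guarantee of the kind used in network calculus [12]. Lemma 5.2, which we prove, is Kingman's squaring argument [13] for a scalar random walk.

Sections II and III set up the coding and queueing models. Section IV proves the outer bound, Section V treats state-independent policies, and Section VI gives the capacity interpretation.

## II. THE INFORMATION-THEORETIC MODEL

Vector inequalities are coordinatewise. We write $[0,v)=\{\beta:0\le\beta<v\}$, and similarly $[0,v]$. Interiors, marked by $^o$, are relative to $\mathbb R_+^J$.

Fix a joint distribution on finite alphabets for which
$$X_J\to\cdots\to X_1\to Y_1\to\cdots\to Y_J$$
is a Markov chain. Here $X_1$ is the channel input and $Y_j$ is the output at receiver $j$. Let $X_{J+1}$ be constant, and put
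$$I_k=I(X_k;Y_k\mid X_{k+1}),\qquad \mathcal I=(I_1,\dots,I_J),\qquad \mathcal C(\mathcal I)=[0,\mathcal I].$$
We assume that every $I_k>0$, since otherwise the codeword lengths below do not exist.

For an input law $q$ and a channel $P$ with mutual information $i$, Gallager's function is
$$G(\rho)=-\ln\sum_y\Big(\sum_x q(x)P(y|x)^{1/(1+\rho)}\Big)^{1+\rho}.$$
It satisfies $G(0)=0$, $G'(0)=i$ and $0\le G(\rho)\le\rho i$, and it is positive when $\rho,i>0$ [14, Theorem 5.6.3]. For $j\le k$, let $G_u$ be this function for the law of $X_k$ given $X_{k+1}=u$ and the channel from $X_k$ to $Y_j$. The exponent called $E_{o,X_k,Y_j}$ in [4] is
$$E_{kj}(\rho)=-\ln\sum_u\Pr(X_{k+1}=u)\,e^{-G_u(\rho)}.$$

Receiver $j$ has a message alphabet of size $M_j\ge2$ and an error tolerance $p_{ej}\in(0,1)$. The set of schedules is $\mathcal S_{\mathsf K}=\{s\in\mathbb Z_+^J:\sum_js_j\le\mathsf K\}$, where $\mathsf K\ge1$. Schedule $s$ carries $\ell_k=s_k\ln M_k$ nats for receiver $k$. Given $\rho\in(0,1]$, its codeword length $N(s)$ is the least positive integer $N$ with
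$$\sum_{k=j}^J\exp\big(\rho\ell_k-NE_{kj}(\rho)\big)\le p_{ej},\qquad 1\le j\le J.\tag{1}$$
The left side is the random coding bound of [4] for superposition encoding and successive decoding. We use (1) only as the definition of $N(s)$. Put
$$C_k(\rho)=\min_{j\le k}\frac{E_{kj}(\rho)}{\rho},\qquad \tau_\rho(v)=\max_k\frac{v_k}{C_k(\rho)}.$$

*Lemma 2.1:* We have $0<C_k(\rho)\le I_k$, and $C_k(\rho)\to I_k$ as $\rho\to0$.

*Proof:* For $j\le k$, data processing gives $I(X_k;Y_j|X_{k+1})\ge I_k>0$, with equality in the first inequality at $j=k$. So some $u$ of positive probability has $G_u(\rho)>0$, and $E_{kj}(\rho)>0$. The bounds $G_u(\rho)\le\rho G_u'(0)$ and Jensen's inequality give $E_{kk}(\rho)\le\rho I_k$. Finally, $E_{kj}(\rho)/\rho\to E_{kj}'(0)=I(X_k;Y_j|X_{k+1})$, whose minimum over $j\le k$ is $I_k$. ∎

The following coarse form of the length estimate in [4] is enough for us.

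*Lemma 2.2:* We have $\tau_\rho(\ell)\le N(s)\le\tau_\rho(\ell)+d$, where $d$ depends on neither $s$ nor the $M_j$.

*Proof:* If (1) holds, all its exponents are negative, so $N\ge\tau_\rho(\ell)$. Conversely, if $N\ge\tau_\rho(\ell)$, each exponent is at most $-\kappa(N-\tau_\rho(\ell))$, where $\kappa=\rho\min_kC_k(\rho)$. Hence $d=1+\kappa^{-1}\ln(J/\min_jp_{ej})$ suffices. ∎

## III. THE QUEUEING-THEORETIC MODEL

Time $n$ is the start of slot $n$, for $n=0,1,\dots$. At the end of slot $n$, $A_j(n)$ messages arrive for receiver $j$. These variables are independent, $A_j(n)$ is distributed as $A_j$, and $\mathbb EA_j^2<\infty$.

A policy assigns each slot to one schedule, and sends in that slot at most one symbol of a codeword of that schedule. A codeword of schedule $s$ holds at most $s_j$ messages for receiver $j$, chosen when it begins. They leave once all $N(s)$ symbols have been sent. For a probability distribution $p$ on $\mathcal S_{\mathsf K}$, write
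$$r_j(s)=\frac{s_j}{N(s)},\qquad \psi(p)=\sum_sp(s)\,r(s).$$

Under a stationary policy the system is a countable Markov chain $(\alpha_n)$. Let $|\alpha|$ be the number of messages in state $\alpha$. We call the chain *stable* if from every initial state it almost surely enters a positive recurrent class, and $|\alpha|$ has finite stationary mean on every such class. For an irreducible chain this is exactly the conclusion in [4], namely positive recurrence with finite stationary mean. Our wording also covers reducible chains, which occur, for example, when messages arrive in every slot.

We need one textbook fact about countable chains [15, Sections I.6–I.7]. For any initial state $\alpha_0$, the limit
$$\pi(\alpha)=\lim_{n\to\infty}\frac1n\sum_{i<n}\Pr(\alpha_i=\alpha)\tag{2}$$
exists, and it vanishes unless $\alpha$ is positive recurrent. If $\alpha_0$ is positive recurrent, then $\pi$ is the stationary distribution of its class.

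## IV. AN OUTER BOUND TO THE STABILITY REGION

Define $\mathcal R_{out}=\bigcup_p[0,\psi(p)]$. This set is closed, because $\psi$ is continuous on a compact simplex.

*Theorem 4.1:* If $\mathbb EA\notin\mathcal R_{out}$, then under every policy the number of messages tends to infinity almost surely. In particular, a stationary policy can be stable only if $\mathbb EA\in\mathcal R_{out}$.

*Proof:* Let $p_n(s)$ be the fraction of the first $n$ slots assigned to $s$. Let $D_j(n)$ count the messages for receiver $j$ that both arrive and leave in these slots. At most $np_n(s)/N(s)$ codewords of schedule $s$ both begin and end in them. Hence $D(n)/n\le\psi(p_n)$, and so $D(n)/n\in\mathcal R_{out}$.

The number of messages present at time $n$, divided by $n$, is therefore at least the $\ell^1$ distance from $\frac1n\sum_{i<n}A(i)$ to $\mathcal R_{out}$. By the strong law of large numbers, this distance has a positive limit. ∎

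## V. STABILITY UNDER STATE-INDEPENDENT POLICIES

A distribution $p$ with $\psi(p)>0$ defines the following state-independent policy of [4]. Each arrival for receiver $j$ is independently placed in class $(j,s)$ with probability
$$\mu_{js}=\frac{p(s)r_j(s)}{\psi_j(p)}.$$
Only classes with $\mu_{js}>0$ are kept, and class $(j,s)$ has arrival rate $\mathbb EA_{js}=\mu_{js}\mathbb EA_j$. Each slot is assigned to $s$ with probability $p(s)$, independently of everything else. In a slot assigned to $s$:

1) If a codeword of $s$ is in progress, its next symbol is sent.
2) Otherwise we call the slot an *opening* for $s$. Each class $(j,s)$ loads as many waiting messages as it can, up to $s_j$. If any message is loaded, a codeword of length $N(s)$ begins in this slot.

The state lists the numbers of waiting and loaded messages in each class, and the number of symbols left in each codeword in progress. For every $h$, only finitely many states have $|\alpha|\le h$.

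Fix a class $(j,s)$ and write $b=s_j$ and $N=N(s)$. At time $n$, let $L_n$ be its number of messages, of which $F_n$ are waiting. Let $a_n$ be its number of arrivals in slot $n$, and let $\xi_n$ indicate that slot $n$ is assigned to $s$. Define
$$Z_n=a_n-\frac bN\,\xi_n,\qquad W_n=\max_{0\le m\le n}\ \sum_{m\le i<n}Z_i .$$
The $Z_n$ are i.i.d. with finite second moment, and
$$\mathbb EZ_0=\mathbb EA_{js}-p(s)r_j(s)=\mu_{js}\big(\mathbb EA_j-\psi_j(p)\big).\tag{3}$$

*Lemma 5.1:* On every sample path and for every $n$,
$$W_n\le L_n\le W_n+F_0+2b.\tag{4}$$

*Proof:* At most $\frac1N\sum_{m\le i<n}\xi_i$ codewords of $s$ both begin and end in slots $m,\dots,n-1$. Only these can remove messages that arrive in those slots, and each removes at most $b$ from our class. So $L_n\ge\sum_{m\le i<n}Z_i$ for every $m$, which is the lower bound.

For the upper bound, let $o_n$ indicate that slot $n$ is an opening for $s$. Whatever the other classes hold,
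$$F_{n+1}=(F_n-b\,o_n)^++a_n.\tag{5}$$
Among the slots assigned to $s$, at most $N-1$ in succession can fail to be openings. So if there are $k$ openings strictly between $m$ and $n$, at most $k+(k+1)(N-1)$ slots there are assigned to $s$. Allowing one more for slot $m$ gives
$$\sum_{m\le i<n}\xi_i\le N\Big(1+\sum_{m<i<n}o_i\Big).\tag{6}$$

Given $n\ge1$, let $m$ be the last slot before $n$ with $F_m\le b\,o_m$, or let $m=0$ if there is none. In both cases $F_{m+1}\le F_0+a_m$, and the positive part in (5) has no effect in the slots strictly between $m$ and $n$. Using (6),
$$F_n\le F_0+\sum_{m\le i<n}a_i-b\sum_{m<i<n}o_i\le F_0+b+\sum_{m\le i<n}Z_i\le F_0+b+W_n.$$
The resulting bound on $F_n$ is trivial for $n=0$. Finally, $L_n\le F_n+b$. ∎

*Lemma 5.2:* If $\mathbb EZ_0=-\delta<0$, then $\mathbb EW_n\le\mathbb EZ_0^2/(2\delta)$ for all $n$.

*Proof:* Dropping the term $m=0$ from the maximum that defines $W_{n+1}$ leaves a variable distributed as $W_n$. Also $W_{n+1}=(W_n+Z_n)^+$, with $Z_n$ independent of $W_n$. Hence
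$$\mathbb EW_n^2\le\mathbb EW_{n+1}^2\le\mathbb EW_n^2-2\delta\,\mathbb EW_n+\mathbb EZ_0^2.$$
Cancel $\mathbb EW_n^2$, which is finite because $W_n\le\sum_{i<n}|Z_i|$. ∎

*Theorem 5.1:* Under the state-independent policy $p$, with the arrivals of Section III, the chain is

(a) stable, if $\mathbb EA_j<\psi_j(p)$ for every $j$;

(b) transient, if $\mathbb EA_{js}>p(s)s_j/N(s)$ for some class $(j,s)$.

*Proof:* (a) By (3), every class has $\mathbb EZ_0<0$. Fix any initial state. Summing (4) over the classes and applying Lemma 5.2 gives $B:=\sup_n\mathbb E|\alpha_n|<\infty$. Markov's inequality gives $\Pr(|\alpha_n|\le h)\ge1-B/h$. The set $\{|\alpha|\le h\}$ is finite, so we may pass to the limit (2):
$$\sum_{|\alpha|\le h}\pi(\alpha)\ge1-\frac Bh,\qquad\sum_{|\alpha|\le h}|\alpha|\,\pi(\alpha)\le B.$$
Only positive recurrent states contribute to the first sum, so it is at most the probability of ever reaching such a state. Letting $h\to\infty$ shows that this probability is one. When the initial state lies in a positive recurrent class, the second inequality bounds the stationary mean of that class by $B$.

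(b) For the given class, $\mathbb EZ_0>0$. By (4) and the strong law, $L_n\ge\sum_{i<n}Z_i\to\infty$ almost surely. Every state is thus visited only finitely often. ∎

If $\Pr(A_j=0)>0$ for all $j$, the class in (a) is unique and contains the empty state. Indeed, from any state the system is emptied by a finite run of slots with no arrivals in which each schedule in use is drawn often enough.

*Corollary 5.1:* We have $\bigcup_p[0,\psi(p))=\mathcal R_{out}^o$. Hence every $\mathbb EA\in\mathcal R_{out}^o$ is stabilized by some state-independent policy.

*Proof:* Each $[0,\psi(p))$ is open in $\mathbb R_+^J$ and lies in $\mathcal R_{out}$. Conversely, if $\beta$ is interior, then $\beta+\varepsilon(1,\dots,1)\le\psi(p)$ for some $\varepsilon>0$ and some $p$. The last assertion follows from Theorem 5.1(a). ∎

## VI. CAPACITY INTERPRETATION OF THE STABILITY REGION

Let $\tilde A_j=A_j\ln M_j$ count arrivals in nats. By Theorem 5.1(a) with $p(s)=1$, the fixed schedule $s$ is stable whenever
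$$\mathbb E\tilde A<\ell/N(s).\tag{7}$$
For nonzero $v\ge0$, put $g_\rho(v)=v/\tau_\rho(v)$. This is the point at which the ray through $v$ leaves the box $[0,C(\rho)]$.

Both asymptotic regimes of [4] send $\ell$ to infinity along a ray, so Lemma 2.2 evaluates both at once.

**(R1)** Fix $s\ne0$ and let $M_1=\dots=M_J\to\infty$. Then $\ell/N(s)\to\overline R_\rho(s):=g_\rho(s)$.

**(R2)** Fix $M=(M_1,\dots,M_J)$ and let $s_1=\dots=s_J\to\infty$, with $\mathsf K\ge\sum_js_j$. Then $\ell/N(s)\to\overline R_\rho(M):=g_\rho(\ln M_1,\dots,\ln M_J)$.

Extend $\tau_\rho$, $g_\rho$ and $\overline R_\rho$ to $\rho=0$ by setting $C(0)=\mathcal I$. By Lemma 2.1, $\overline R_0=\lim_{\rho\to0}\overline R_\rho$.

*Theorem 6.1 (Capacity Interpretation):* For the fixed distribution of Section II and every $\rho\in[0,1]$,
$$\bigcup_{\mathsf K\ge1}\ \bigcup_{s\in\mathcal S_{\mathsf K}\setminus\{0\}}[0,\overline R_\rho(s))=\bigcup_{M_1,\dots,M_J\ge2}[0,\overline R_\rho(M))=[0,C(\rho)).\tag{8}$$
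At $\rho=0$ this set is $\mathcal C^o(\mathcal I)$.

Moreover, for each $\beta\in\mathcal C^o(\mathcal I)$ there are $\rho>0$, a schedule $s$ for R1, and a vector $M$ for R2 with the following property. Sufficiently far along either regime, the fixed-schedule system is stable for all arrivals as in Section III with $\mathbb E\tilde A=\beta$.

*Proof:* Write $C=C(\rho)$. Since $g_\rho(v)\le C$ for all $v$, both unions lie in $[0,C)$. For the reverse inclusions take
$$s_k=\lceil uC_k\rceil,\qquad M_k=\lceil e^{uC_k}\rceil,\qquad u\to\infty.$$
Then $s_k/u\to C_k$ and $(\ln M_k)/u\to C_k$. The map $g_\rho$ is continuous, is unchanged by scaling its argument, and fixes $C$. So $\overline R_\rho(s)$ and $\overline R_\rho(M)$ both tend to $C$, which proves (8).

Given $0\le\beta<\mathcal I$, Lemma 2.1 supplies $\rho>0$ with $\beta<C(\rho)$. Then (8) supplies $s$ and $M$ with $\beta<\overline R_\rho(s)$ and $\beta<\overline R_\rho(M)$. These inequalities are strict, so (7) eventually holds in each regime. ∎

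Choosing a schedule proportional to a target rate vector follows [3]. That paper takes the limit $\rho\to0$ explicitly, while the statement in [4] leaves it implicit. Identity (8) shows that the limit is needed whenever $E_{kk}(\rho)<\rho I_k$ for some $k$. We have used half-open boxes to match the strict inequality (7), and closed boxes would change the unions only on their boundary.

Finiteness of the channel alphabets was used only for Lemma 2.1. For the complex Gaussian channel with Gaussian superposition, $C_k(\rho)=\ln\big(1+\eta_k/(1+\rho)\big)$ and $I_k=\ln(1+\eta_k)$, where $\eta_k>0$ is the signal-to-interference-and-noise ratio of layer $k$ at receiver $k$. Lemma 2.1 is then immediate, so the results hold for that channel too.
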